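# Bilateral pressure agreements characterize feasible bookings in gas networks without active elements on cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A booking in the European entry-exit gas market is feasible if every balanced nomination within the booked capacities can be transported. In the bilevel model for networks with compressors and control valves, one operator sees the entire nomination and then sets all controls. We ask whether this central operator is needed. For stationary potential-based flows and $k$ active elements, none of which lies on a cycle, we show that it is not. A booking is feasible if and only if the operators of the passive subnetworks can sign bilateral agreements that each of them can honor on its own. Each agreement is a table with at most $k+1$ rows, and the flow through the shared element selects the row. Every operator fixes its pressure level once, knowing only its own loads, its boundary flows, and at most one pressure of a neighbor. The bound $k+1$ is tight, and the characterization fails if one compressor lies on a cycle. We also determine the cost of using less information in the case of Weymouth flows, linearly modeled elements with zero thresholds, and common pressure bounds. Controls that depend only on the flows through the active elements can serve the fraction $\sqrt{2/(k+2)}$ of every feasible booking, and constant pressure set-points serve the fraction $1/\sqrt2$. Both fractions are best possible.

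**Keywords** Gas networks · European entry-exit market · Bookings · Active elements · Decentralized control · Adjustable robustness

**Mathematics Subject Classification** 90B10 · 90C17 · 90C35 · 93A14

## 1 Introduction

In the European entry-exit system, traders book capacities at the entries and exits of a gas network. They may later nominate any balanced loads within these capacities. A booking is feasible if all such nominations can be transported.

For passive networks, Labbé et al. (2020) characterize feasible bookings by maximum potential differences between pairs of nodes. Feasibility can be decided in polynomial time on trees (Labbé et al. 2020; Robinius et al. 2019) and on a single cycle (Labbé et al. 2021), and it is coNP-hard in general (Thürauf 2022). Aßmann et al. (2019) include active elements whose settings are fixed before the uncertainty is revealed. Plein et al. (2022) let the settings react to the nomination. They obtain a bilevel model and, if no active element lies on a cycle, three characterizations of feasible bookings.

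The lower-level player of this bilevel model knows the loads at all nodes and controls the whole network. A market area, however, may consist of the networks of several operators, and European rules organize the cooperation of adjacent operators through bilateral interconnection agreements (European Commission 2015). This suggests the following question. *Is a booking that is feasible for a central operator still feasible if every passive subnetwork has its own operator, who sees only local data and is bound only by bilateral agreements?* To the best of our knowledge, this question has not been studied.

Results from other areas suggest that something is lost. In the closest framework that we know of, Darivianakis et al. (2024) let every agent promise its neighbors that its state will stay in a given set. They study linear systems whose uncertainty set is a product over the agents. Their design is a conservative approximation of the partially nested and centralized designs, and they prove equality with the former for acyclic coupling graphs of depth one. Contracts between agents are also used for temporal networks (Hunsberger 2003; Sumic et al. 2024). For gas networks, Dvorkin et al. (2020) optimize control policies of a prescribed form under chance constraints. In the booking problem, the physics is nonlinear, the active elements switch at flow thresholds, and the balance condition couples the uncertainties of all operators.

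In this paper, we prove that nevertheless nothing is lost if no active element lies on a cycle (Theorem 5.2). With $k$ active elements, agreements with at most $k+1$ clauses suffice, and the flow ranges of these clauses do not depend on the pipe data. This gives a characterization of feasible bookings in which every condition concerns a single passive subnetwork. It also covers compressors with a bounded compression ratio, in addition to linearly modeled ones.

The main step is to show that worst cases of different subnetworks can be combined into one nomination even if their boundary flows agree only coarsely. For this, we use the monotonicity of passive networks (Vuffray et al. 2015). The construction of the agreements then borrows two classical ideas: the one-dimensional case of Lovász's colorful Helly theorem (see Bárány 1982), and the use of intervals whose lower end exceeds their upper end (Kaucher 1980).

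Sect. 2 introduces the model and the agreements, and Sect. 3 shows why the obvious construction fails. In Sect. 4, we group the flows into finitely many regimes. Sect. 5 contains the characterization and its limits. In Sect. 6, we determine, under additional assumptions, the exact worst-case loss of two simpler kinds of control. We conclude in Sect. 7.

## 2 Problem description

We use the model of Plein et al. (2022), with signed loads and with more general laws for the arcs. Let $G=(V,A)$ be a weakly connected directed graph whose nodes are entries, exits, or inner nodes. The arcs are partitioned into pipes $A_{\mathrm{pipe}}$ and active elements $A_{\mathrm{act}}$, and $k:=|A_{\mathrm{act}}|$. For a vector $\ell\in\mathbb R^V$ and $W\subseteq V$, we write $\ell(W):=\sum_{u\in W}\ell_u$.

**Definition 2.1** A *booking* is a vector $b\in\mathbb R^V_{\ge0}$. Let $B_u:=[0,b_u]$ for entries, $B_u:=[-b_u,0]$ for exits, and $B_u:=\{0\}$ for inner nodes. The set of booking-compliant *nominations* is
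$$N(b):=\{\ell\in\mathbb R^V:\ \ell(V)=0,\ \ell_u\in B_u\text{ for all }u\in V\}.$$

Every pipe $a$ has an odd increasing bijection $\psi_a:\mathbb R\to\mathbb R$. The Weymouth law is $\psi_a(q)=\Lambda_aq|q|$ with $\Lambda_a>0$.

Every active element $a=(u,v)$ has a threshold $m_a\in\mathbb R\cup\{-\infty\}$ and two increasing bijections $H_{uv},H_{vu}:\mathbb R\to\mathbb R$ with $H_{uv},H_{vu}\ge\mathrm{id}$. Its *state* is *on* if its flow satisfies $q_a>m_a$, and *off* otherwise. We set $(h_{uv},h_{vu}):=(H_{uv},H_{vu})$ if $a$ is on and $h_{uv}:=h_{vu}:=\mathrm{id}$ if it is off. Thus, $h_{uv}(y)$ is the highest potential that is possible at $v$ if $u$ has potential $y$.

**Definition 2.2** Given bounds $\pi_u^-\le\pi_u^+$, a nomination $\ell$ is *feasible* if there are flows $q$ and potentials $\pi$ with
$$\sum_{a\in\delta^{\mathrm{out}}(u)}q_a-\sum_{a\in\delta^{\mathrm{in}}(u)}q_a=\ell_u,\qquad u\in V,\tag{1a}$$
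$$\pi_u-\pi_v=\psi_a(q_a),\qquad a=(u,v)\in A_{\mathrm{pipe}},\tag{1b}$$
$$\pi_v\le h_{uv}(\pi_u),\quad \pi_u\le h_{vu}(\pi_v),\qquad (u,v)\in A_{\mathrm{act}},\tag{1c}$$
$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1d}$$
A booking $b$ is *feasible* if every $\ell\in N(b)$ is feasible.

The *linearly modeled* elements of Plein et al. (2022) are special cases. A compressor has $H_{uv}(y)=y+\Delta_a^+$ and $H_{vu}=\mathrm{id}$, and for a control valve the two maps are exchanged. Their *control* is $\Delta_a:=|\pi_u-\pi_v|$. Since potentials are squared pressures, a maximum compression ratio $\rho\ge1$ is modeled by $H_{uv}(y)=\max\{y,\rho^2y\}$.

A *rigid link* is an element with $H_{uv}=H_{vu}=\mathrm{id}$ and $m_a=-\infty$. It acts like a compressor with $\Delta_a^+=0$ and marks a border between two operators at which there is no machinery.

All examples below use the Weymouth law and linearly modeled elements. Their potential bounds can be made positive by a common shift. Except in Proposition 5.6, we make the same structural assumption as Aßmann et al. (2019) and Plein et al. (2022).

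**Assumption 1** Every active element is a bridge of $G$.

Deleting the active elements leaves $k+1$ passive subnetworks, whose node sets $Z_0,\dots,Z_k$ we call *zones*. The zones and the active elements form a tree, the *reduced network* (Ríos-Mercado et al. 2002). The flow $q_a(\ell)$ through an active element is the total load on the side of its tail. We set $Q_a:=\{q_a(\ell):\ell\in N(b)\}$.

The *local nomination* of a zone consists of its loads and of the flows through its incident active elements. It determines the *effective injection* at every node of the zone, i.e., the load plus the net inflow through active elements. For these injections, the pipe flows exist and are unique, and the potentials in the zone are unique up to a common shift (Collins et al. 1978). For nodes $s,t$ of one zone, we can thus write
$$D_{st}(\ell):=\pi_s-\pi_t.$$
Pipe flows are acyclic and hence bounded by the total booking, so $D_{st}$ is bounded on $N(b)$. The only decision left to a zone is the shift, which we call its *level*.

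The next lemma is a special case of Corollary 4 in Vuffray et al. (2015). We include its short proof.

**Lemma 2.3** *Let $\pi,\pi'$ be potentials of a zone for effective injections $d,d'$. If $d'_w\ge d_w$ for all nodes $w\ne t$ of the zone, then $\pi'_w-\pi'_t\ge\pi_w-\pi_t$ for all of its nodes $w$.*

**Proof** Shift the potentials so that $\pi_t=\pi'_t$, and suppose that $S:=\{w:\pi'_w<\pi_w\}$ is nonempty. Since $t\notin S$, some pipe joins $S$ to the rest of the zone. On every such pipe, the flow out of $S$ is strictly smaller for $\pi'$ than for $\pi$. Hence $d'(S)<d(S)$, a contradiction. □

We now formalize decentralized operation.

**Definition 2.4** A *clause* for an active element $a$ consists of a set $R\subseteq Q_a$ on which the state of $a$ is constant, together with one of the following arrangements. Here, $s$ and $t$ are the ends of $a$ in either order.

- *The zone of $s$ leads with a set $I_s$.* This zone must keep $\pi_s\in I_s$. The zone of $t$ *follows*: it is told $\pi_s$ and must satisfy (1c) for $a$.
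- *The zones act independently with sets $I_s,I_t$.* These sets must be such that (1c) holds on all of $I_s\times I_t$. The zones must keep $\pi_s\in I_s$ and $\pi_t\in I_t$, respectively.

An *agreement* for $a$ is a family of clauses whose sets $R$ partition $Q_a$. The flow $q_a$ selects the clause that applies.

**Definition 2.5** Let an agreement be given for every active element. A zone *honors* its agreements if the following holds for every $\ell\in N(b)$ and for all potentials that its leaders may choose from the agreed sets. The zone has a level that satisfies (1d) at its nodes and meets its obligations under the selected clauses.

This condition involves only the zone itself, its local nomination, and its own agreements. The level can therefore be chosen as a function of the local nomination and of the potentials that the zone is told.

**Lemma 2.6** *Suppose that all zones honor their agreements. Assign a nomination $\ell^j\in N(b)$ to every zone $Z_j$ such that any two adjacent zones select the same clause of their agreement. Then there are potentials that have the differences $D_{st}(\ell^j)$ in every $Z_j$, satisfy (1d), and satisfy (1c) for the states of the selected clauses. In particular, $b$ is feasible.*

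**Proof** Orient every edge of the reduced network that has a leader from the leader to the follower. A partially oriented tree has no directed cycle. The zones can thus choose their levels in an order in which leaders precede their followers. Each zone is told values from the agreed sets and meets its obligations, which implies (1c) for both kinds of clauses. For the last claim, assign the same nomination to all zones. □

## 3 Why decentralization is difficult

A single nomination can be handled by the standard two sweeps for constraints on a tree (Freuder 1982). From the leaves to the root, every zone reports the interval of boundary potentials that its subtree can accept. From the root to the leaves, the levels are then fixed. The first sweep transmits information about remote loads and has to be repeated for every nomination.

One might try to perform the first sweep once and for all, by reporting the potentials that are acceptable for *all* nominations with a given boundary flow. This can fail for every choice of the root.

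**Example 3.1** The network has two sides $i=1,2$. Side $i$ has an entry $s_i$ with potential fixed to $0$ and exits $t_i,t_i'$ with bounds $[-1,3]$. It has a compressor $(s_i,t_i)$ with threshold $0$ and $\Delta^+=2$, and a pipe $(t_i,t_i')$ with $\Lambda=1$. A rigid link joins $t_1'$ and $t_2'$. All bookings equal $1$.

Both pipe flows lie in $[-1,1]$, so $|\pi_{t_1}-\pi_{t_2}|\le2$. If $s_i$ injects nothing, then $\pi_{t_i}$ is the smaller of these two potentials. Hence, choosing $\min\{\pi_{t_1},\pi_{t_2}\}=0$ always satisfies (1), and the booking is feasible.

Now let $s_2$ inject one unit, of which $\xi\in[0,1]$ is withdrawn at $t_1$ and $1-\xi$ at $t_1'$. The compressor at $s_1$ is off, which forces $\pi_{t_1'}=\xi^2$. No potential at the link suits all $\xi$, and the local nominations on side 2 do not depend on $\xi$. For this flow through the link, side 1 must therefore lead. By symmetry, side 2 must lead for the opposite flow.

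Thus, an empty interval does not indicate infeasibility, and the leader may have to depend on the flow. There is also a second difficulty. The acceptable potentials vary with the flow, so it is not clear that finitely many clauses can suffice when the booking has no slack. We address this difficulty first.

## 4 Flow regimes

From now on, we fix a booking $b$. An active element is *switching* if it is on for some nomination in $N(b)$ and off for another. Let $\kappa\le k$ be the number of switching elements.

### 4.1 Regimes of an active element

We group the flows through an element by what they reveal about the states of all elements.

**Definition 4.1** For $a,e\in A_{\mathrm{act}}$, let
$$F_e(a):=\{q_e(\ell):\ \ell\in N(b),\ q_a(\ell)\le m_a\}$$
be the set of flows through $e$ for which $a$ may be off. Two values in $Q_e$ belong to the same *regime* of $e$ if they lie in exactly the same sets $F_e(a)$, $a\in A_{\mathrm{act}}$.

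Consider a path $Y_0,e_1,Y_1,\dots,e_r,Y_r$ of distinct zones in the reduced network. Let $W_i$ be the node set of the component of $G-\{e_1,\dots,e_r\}$ that contains $Y_i$, and set
$$x_i(\ell):=\ell(W_0\cup\dots\cup W_{i-1}),\qquad i=0,\dots,r+1.$$
For $1\le i\le r$, we have $x_i=q_{e_i}$ if $e_i$ points along the path, and $x_i=-q_{e_i}$ otherwise. The vectors $x(\ell)$ with $\ell\in N(b)$ form the polytope
$$X=\Big\{x:\ x_0=x_{r+1}=0,\ \ x_{i+1}-x_i\in\sum_{u\in W_i}B_u\ \text{ for } i=0,\dots,r\Big\}.\tag{2}$$
Let $X^p\subseteq X$ be the part in which $e_p$ is off. The sets $X$ and $X^p$ are compact and are described by bounds on coordinates and on differences of coordinates. They are thus closed under componentwise minima and maxima. If nonempty, each has a least and a greatest element.

**Lemma 4.2** *Every active element $e$ has at most $\kappa+1$ regimes. They are intervals, and the state of $e$ is constant on each of them.*

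**Proof** If $a$ is not switching, then $F_e(a)$ is empty or equal to $Q_e$. Otherwise, $F_e(a)$ is a nonempty compact interval. Choose a path that contains $e$ and $a=e_p$ such that $a$ points along it. Since $X^p=\{x\in X:x_p\le m_a\}$ is nonempty, it contains the least element of $X$. Hence, $F_e(a)$ contains an endpoint of $Q_e$. Each switching element therefore cuts $Q_e$ at most once. Finally, $F_e(e)$ is the set of flows for which $e$ is off. □

### 4.2 Combining nominations along a path

**Definition 4.3** A *chain* from $s_0$ to $t_r$ consists of a path as above with $r\ge0$, nodes $s_i,t_i\in Y_i$, and nominations $\ell^0,\dots,\ell^r\in N(b)$. For $i=1,\dots,r$, the element $e_i$ must join $t_{i-1}$ and $s_i$, and the flows $q_{e_i}(\ell^{i-1})$ and $q_{e_i}(\ell^i)$ must belong to the same regime.

In a chain, every zone may use its own worst-case nomination, and the flows on the two sides of an element need not be equal. The next result shows that a single nomination is always at least as bad.

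**Theorem 4.4** *For every chain, there is an $\ell\in N(b)$ such that*

1. *every $e_i$ that is off for $\ell^i$ is off for $\ell$, and*
2. *$D_{s_it_i}(\ell)\ge D_{s_it_i}(\ell^i)$ for $i=0,\dots,r$.*

**Proof** Write $x^i:=x(\ell^i)$. We first construct the flows through $e_1,\dots,e_r$ and then the loads.

Let $O$ be the set of indices $p$ such that $e_p$ points along the path and is off for $\ell^p$. Fix $p\in O$. We claim that, for every $i=1,\dots,r$, each of $x_i^{i-1}$ and $x_i^i$ is the $i$th coordinate of some point of $X^p$. The corresponding flows through $e_i$ belong to the same regime, so either both lie in $F_{e_i}(e_p)$ or neither does. It thus suffices to prove the claim for one of the two values.

The claim holds for $i=p$ because $x^p\in X^p$. Suppose that it holds for some $i$ with $p\le i<r$, and choose $z\in X^p$ with $z_i=x_i^i$. By (2),
$$(z_0,\dots,z_i,x^i_{i+1},\dots,x^i_{r+1})\in X^p,$$
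which gives the claim for $i+1$. If it holds for some $i$ with $1<i\le p$, choose $z\in X^p$ with $z_i=x_i^{i-1}$. Then
$$(x_0^{i-1},\dots,x_{i-1}^{i-1},z_i,\dots,z_{r+1})\in X^p,$$
which gives the claim for $i-1$. This proves the claim.

Let $y$ be the componentwise minimum of the greatest element of $X$ and the greatest elements of all $X^p$ with $p\in O$. Then $y\in X$, and $y_p\le m_{e_p}$ for $p\in O$. By the claim,
$$y_i\ge\max\{x_i^{i-1},x_i^i\},\qquad i=1,\dots,r.\tag{3}$$
If $e_i$ points against the path and is off for $\ell^i$, then $-y_i\le-x_i^i\le m_{e_i}$. Consequently, every nomination with $x(\ell)=y$ has Property 1.

We now define $\ell$ on each $W_i$. Set
$$\mu_i:=y_i-x_i^i,\qquad \nu_i:=y_{i+1}-x_{i+1}^i.$$
We have $\mu_0=\nu_r=0$, and all these numbers are nonnegative by (3). The required total load of $W_i$ is
$$y_{i+1}-y_i=\ell^i(W_i)+\nu_i-\mu_i,$$
and it lies in $\sum_{u\in W_i}B_u$ because $y\in X$. Starting from $\ell^i$, we can reach this total within the intervals $B_u$ by only raising loads if $\nu_i\ge\mu_i$, and by only lowering loads otherwise. Doing so for all $i$ yields $\ell\in N(b)$ with $x(\ell)=y$.

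It remains to compare the effective injections in $Y_i$ when $\ell^i$ is replaced by $\ell$. The inflow through $e_i$ at $s_i$ grows by $\mu_i$, and the outflow through $e_{i+1}$ at $t_i$ grows by $\nu_i$. Every other active element incident to $Y_i$ delivers the total load of a subset of $W_i$.

If $\nu_i\ge\mu_i$, then no effective injection decreases, except possibly at $t_i$. Lemma 2.3 gives Property 2. If $\nu_i<\mu_i$, then no effective injection increases, except possibly at $s_i$. Lemma 2.3 with reference node $s_i$ gives $D_{t_is_i}(\ell^i)\ge D_{t_is_i}(\ell)$, which is again Property 2. □

For a chain $C$, let $T_i(y):=y-D_{s_it_i}(\ell^i)$, and let $h_i$ be the map $h_{t_{i-1}s_i}$ for the state of $e_i$ under $\ell^i$. We define the increasing bijection
$$T_C:=T_r\circ h_r\circ T_{r-1}\circ\dots\circ h_1\circ T_0 .$$

**Corollary 4.5** *If $b$ is feasible, then $T_C(\pi^+_{s_0})\ge\pi^-_{t_r}$ for every chain $C$.*

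**Proof** Let $\pi$ be feasible potentials for the nomination $\ell$ of Theorem 4.4. Property 2 gives $\pi_{t_i}\le T_i(\pi_{s_i})$. Property 1 and $H_{t_{i-1}s_i}\ge\mathrm{id}$ give $\pi_{s_i}\le h_i(\pi_{t_{i-1}})$. Hence $\pi^-_{t_r}\le\pi_{t_r}\le T_C(\pi_{s_0})\le T_C(\pi^+_{s_0})$. □

## 5 A characterization of feasible bookings by agreements

### 5.1 Construction of the agreements

Root the reduced network at $Z_0$ and fix a node $v_0\in Z_0$. For $j\ne0$, let $a_j$ be the element that joins $Z_j$ to its parent. Its ends are $v_j\in Z_j$ and $u_j$ in the parent. We identify the level of $Z_j$ with $\tau_j:=\pi_{v_j}$, so that $\pi_w=\tau_j-D_{v_jw}(\ell)$ for $w\in Z_j$.

In a fixed regime of $a_j$, Constraint (1c) reads
$$f_j(\tau_j)\le\pi_{u_j}\le g_j(\tau_j),\qquad f_j:=h_{u_jv_j}^{-1}\le\mathrm{id}\le g_j:=h_{v_ju_j}.\tag{4}$$

Working from the leaves to the root, we define two numbers $L_j(R)$ and $U_j(R)$ for every regime $R$ of $a_j$. Given $\ell\in N(b)$, the zone $Z_j$ has one *requirement* $(\alpha_c,\beta_c)$ for every $c$ that is one of its nodes $w$ or one of its children $Z_i$:
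$$\alpha_w(\ell):=\pi_w^-+D_{v_jw}(\ell),\qquad \beta_w(\ell):=\pi_w^++D_{v_jw}(\ell),\tag{5a}$$
$$\alpha_i(\ell):=f_i(L_i)+D_{v_ju_i}(\ell),\qquad \beta_i(\ell):=g_i(U_i)+D_{v_ju_i}(\ell).\tag{5b}$$
In (5b), the quantities $f_i,g_i,L_i,U_i$ refer to the regime of $q_{a_i}(\ell)$. For $j\neq0$, we set
$$L_j(R):=\sup\alpha_c(\ell),\qquad U_j(R):=\inf\beta_c(\ell),\tag{6}$$
where $c$ ranges over the requirements of $Z_j$ and $\ell$ over the nominations in $N(b)$ with $q_{a_j}(\ell)\in R$. These numbers are finite. As Example 3.1 suggests, $L_j(R)>U_j(R)$ may occur.

The *canonical agreement* for $a_j$ has one clause for each regime. Omitting $j$ and $R$, the clause is given by the following table.

| Case | Condition | Arrangement |
|---|---|---|
| A | $L\le U$ | The parent leads with $I_u=[f(L),g(U)]$. |
| B | $L>U$ and $f(L)\le g(U)$ | The zones act independently with $I_u=[f(L),g(U)]$ and $I_v=[U,L]$. |
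| C | $f(L)>g(U)$ | The child leads with $I_v=[U,L]$. |

Since $f\le\mathrm{id}\le g$, exactly one case applies, and all listed intervals are nonempty. Case B is a valid clause because $\pi_u\in I_u$ and $\tau\in I_v$ imply
$$f(\tau)\le f(L)\le\pi_u\le g(U)\le g(\tau).$$

A single requirement may be contradictory in the sense that $\alpha_c>\beta_c$. For a feasible booking, however, two different requirements never conflict.

**Lemma 5.1** *Let $b$ be feasible and $\ell\in N(b)$. Then $\alpha_c(\ell)\le\beta_{c'}(\ell)$ for any two requirements $c\ne c'$ of a zone $Z_j$.*

**Proof** Consider chains that start at $v_j$ and use $\ell$ in $Z_j$. If $c$ is a node, let $\mathcal C_c$ contain only the chain that stays in $Z_j$ and ends at $c$. If $c$ is a child, let $\mathcal C_c$ contain all such chains whose second zone is this child. Let $w(C)$ be the last node of $C$, and let $\bar C$ be the reversed chain.

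Increasing bijections of $\mathbb R$ commute with suprema and infima. Induction from the leaves, using (5) and (6), therefore gives
$$\alpha_c(\ell)=\sup_{C\in\mathcal C_c}T_C^{-1}\big(\pi^-_{w(C)}\big),\qquad \beta_c(\ell)=\inf_{C\in\mathcal C_c}T_{\bar C}\big(\pi^+_{w(C)}\big).$$
Indeed, for a child $Z_i$, the nominations admitted in (6) are exactly those that Definition 4.3 admits in the second zone of the chain.

Let $C\in\mathcal C_c$ and $C'\in\mathcal C_{c'}$. Since $c\ne c'$, these chains have only the zone $Z_j$ in common. Both use $\ell$ there, and $D_{sv_j}(\ell)+D_{v_jt}(\ell)=D_{st}(\ell)$ for all $s,t\in Z_j$. Hence, $\bar C'$ followed by $C$ is a chain from $w(C')$ to $w(C)$ with map $T_C\circ T_{\bar C'}$. Corollary 4.5 yields
$$T_C^{-1}\big(\pi^-_{w(C)}\big)\le T_{\bar C'}\big(\pi^+_{w(C')}\big).$$
Taking the supremum over $C$ and the infimum over $C'$ completes the proof. □

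**Theorem 5.2** *Under Assumption 1, the following statements are equivalent.*

1. *The booking $b$ is feasible.*
2. *There are agreements that are honored by all zones.*
3. *All zones honor the canonical agreements.*

*Every canonical agreement has at most $\kappa+1\le k+1$ clauses. Their flow sets are intervals that depend only on the graph, the booking, and the thresholds. If $b$ is feasible, then for every nomination in $N(b)$ each zone follows at most one neighbor under the canonical agreements.*

**Proof** Statement 3 implies Statement 2, which implies Statement 1 by Lemma 2.6. The claims on the clauses follow from Definition 4.1 and Lemma 4.2. Now let $b$ be feasible, and fix a zone $Z_j$ and a nomination $\ell\in N(b)$.

We first consider the bounds in $Z_j$ and the obligations toward its children. The bounds of a node $w$ are equivalent to $\tau_j\in[\alpha_w,\beta_w]$. The obligation toward a child $Z_i$ in Case A or B is equivalent to $\tau_j\in[\alpha_i,\beta_i]$. All these intervals are nonempty.

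A child $Z_i$ is in Case C exactly if $\alpha_i>\beta_i$. There is at most one such child, since by Lemma 5.1 two of them would give
$$\alpha_i>\beta_i\ge\alpha_{i'}>\beta_{i'}\ge\alpha_i .$$
If there is one, it announces a potential $y\in[U_i,L_i]$. By (4), the obligation toward it is
$$\tau_j\in\big[f_i(y)+D_{v_ju_i}(\ell),\ g_i(y)+D_{v_ju_i}(\ell)\big].$$
This interval is nonempty. Its lower end is at most $\alpha_i$ because $y\le L_i$, and its upper end is at least $\beta_i$ because $y\ge U_i$.

We now have one nonempty interval for every requirement. By Lemma 5.1, no lower end exceeds any upper end. The intersection $J$ of these intervals is thus nonempty, and every level in $J$ satisfies the bounds and all obligations toward the children. If $j=0$, we are done.

If $j\ne0$, then (6) gives
$$\min J\le L_j,\qquad \max J\ge U_j.\tag{7}$$
If $a_j$ is in Case B or C, then (7) shows that $J$ meets $[U_j,L_j]$. Any common point also meets the obligation toward the parent, and $Z_j$ does not follow its parent.

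If $a_j$ is in Case A, then (7) gives $[L_j,U_j]\subseteq J$. The parent announces some $y\in[f_j(L_j),g_j(U_j)]$, and we let $\tau_j$ be the point of $[L_j,U_j]$ closest to $y$. If $\tau_j=y$, then (4) holds. If $y<L_j$, then $f_j(L_j)\le y<L_j\le g_j(L_j)$, so (4) holds for $\tau_j=L_j$. The case $y>U_j$ is symmetric. Finally, in Case A every child satisfies $\alpha_i\le L_j\le U_j\le\beta_i$, so $Z_j$ follows no child. □

Without switching elements, the agreements do not depend on the flows at all.

**Corollary 5.3** *Suppose that Assumption 1 holds, $b$ is feasible, and $\kappa=0$. Then one clause per active element suffices. If all active elements are rigid links, there is moreover a single zone that, for every nomination, chooses its level from its local nomination alone, while every other zone follows one fixed neighbor.*

**Proof** The first claim is contained in Theorem 5.2. For a rigid link, $f=g=\mathrm{id}$, so Case B cannot occur. Each of the $k$ links thus has a follower, and each of the $k+1$ zones follows at most once. Exactly one zone follows nobody. □

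**Remark 5.4** Once the regimes are known, (6) only requires optimizing potential differences within one zone, with at most two boundary flows restricted to regimes. The agreements can thus be computed in a single sweep when the booking is signed. Every operator passes at most $2(\kappa+1)$ numbers to its parent and need not share its pipe data. We do not claim that these local problems are easy. The case $k=0$ already contains the coNP-hard passive booking problem.

### 5.2 Limits of the characterization

The following two results apply to all agreements in the sense of Definition 2.4, whether or not their sets are intervals.

**Proposition 5.5** *For every $k\ge1$, there is a feasible booking on a path with $k$ compressors for which every system of agreements honored by all zones contains an agreement with at least $k+1$ clauses.*

**Proof** Take a pipe $(s,w_0)$ with $\Lambda=1$ and compressors $a_i=(w_{i-1},w_i)$ with $m_{a_i}=i$ and $\Delta^+_{a_i}=2i+1$ for $i=1,\dots,k$. The only entry $s$ and the only exit $w_k$ have booking $k+1$. The bounds are $[-1,0]$ at $w_k$ and $[-(k+1)^2,0]$ elsewhere.

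For a flow $x\in(i-1,i]$, exactly $a_1,\dots,a_{i-1}$ are on. Together, they can raise the potential by $i^2-1$. Setting $\pi_s=0$ and raising the potential by $\max\{0,x^2-1\}$ in total shows that the booking is feasible.

We show that the flows $1,\dots,k+1$ select different clauses for $a_1$. Among them, only the flow $1$ leaves $a_1$ off. Suppose that flows $i<i'$ with $i\ge2$ select the same clause. Apply Lemma 2.6 with flow $i'$ in the zone $\{s,w_0\}$ and flow $i$ in all other zones. The resulting potentials satisfy $\pi_{w_k}\le-(i')^2+i^2-1<-1$, which contradicts (1d). □

Assumption 1 cannot be dropped, even if the cycle belongs to one operator, who then chooses its level and its internal flows.

**Proposition 5.6** *For every $\lambda\in(0,1]$, there is a network with a feasible booking $b$ that has the following properties. It consists of two parts joined by a rigid link, and its only other active element is a compressor on a cycle within one part. For the booking $\lambda b$, no agreement for the link is honored by both parts.*

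**Proof** Let $M:=2/\lambda$. Part $i\in\{1,2\}$ has an entry $s_i$ and an exit $t_i$, both with booking $M$, and a pipe $(s_i,t_i)$ with $\Lambda=1$. The link joins $t_1$ and $t_2$. Part 2 also has an inner node $z$, a pipe $(s_2,z)$ with $\Lambda=M^2+1$, and a compressor $(z,s_2)$ with threshold $1$ and $\Delta^+=M^2+2$. The bounds are $[0,2]$ at $s_1$, $[-M^2,0]$ at $z$, and $[-M^2,M^2+2]$ elsewhere.

The two arcs at $z$ carry the same flow. If the compressor is off, then $\pi_{s_2}=\pi_z$. If it is on, then $\pi_{s_2}-\pi_z$ can take exactly the values in $(M^2+1,M^2+2]$. The cycle thus has the sole effect of requiring
$$\pi_{s_2}\in P:=[-M^2,0]\cup(1,M^2+2].$$
For a nomination $\ell\in N(b)$, we have $\pi_{s_2}=\pi_{s_1}+d$ with $d:=\ell_{s_2}^2-\ell_{s_1}^2\in[-M^2,M^2]$. Choosing $\pi_{s_1}=0$ if $d\le0$ and $\pi_{s_1}=2$ otherwise shows that $b$ is feasible.

Under $\lambda b$, all bookings equal $2$. Consider the clause for zero flow through the link. The two parts transport amounts $\xi,\eta\in[0,2]$, which can be chosen independently. The potential $y$ at the link must satisfy $y\in[-\xi^2,2-\xi^2]$ and $y+\eta^2\in P$.

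For $\xi=0$ and $\xi=\sqrt3$, the first condition gives the disjoint intervals $[0,2]$ and $[-3,-1]$. Part 1 must therefore lead, and its set contains some $y\in[-3,-1]$. For $\eta=\sqrt{1-y}\le2$, we obtain $y+\eta^2=1\notin P$, so Part 2 cannot follow. □

## 6 The price of using less information

Under the canonical agreements, a zone may use both its own loads and the potential of a neighbor. We now determine how much capacity can be lost if the controls use only quantities measured at the active elements. We do so in the following setting.

**Assumption 2** All pipes obey the Weymouth law, all active elements are linearly modeled with threshold $0$, and all nodes have the same bounds $[\pi^-,\pi^+]$.

Let $\omega:=\pi^+-\pi^-$. We set $\gamma_a:=\min\{\omega,\Delta_a^+\}$ if $a$ is on, and $\gamma_a:=0$ if it is off. Every feasible control satisfies $\Delta_a\le\gamma_a$.

For nodes $w,w'$, consider the path of zones from $w$ to $w'$, and let $S_{ww'}(\ell)$ be the sum of the differences $D_{s_it_i}(\ell)$ along it. Let $P^\uparrow$ contain the compressors that the path traverses forward and the control valves that it traverses backward. Let $P^\downarrow$ contain its other active elements. Then
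$$\pi_w-\pi_{w'}=S_{ww'}(\ell)-\sum_{a\in P^\uparrow}\Delta_a+\sum_{a\in P^\downarrow}\Delta_a.\tag{8}$$

Suppose that $b$ is feasible, $\lambda>0$, and $\ell\in N(\lambda b)$. The nomination $\ell/\lambda$ is feasible and has the same states as $\ell$. Its potential differences within zones are those of $\ell$ divided by $\lambda^2$. Applying (8) to it gives
$$S_{ww'}(\ell)\le\lambda^2\Big(\omega+\sum_{a\in P^\uparrow}\gamma_a\Big),\tag{9}$$
which is a scaled variant of the condition in Theorem 6.4 of Plein et al. (2022).

### 6.1 Flow rules

A *flow rule* chooses admissible controls $\Delta$ as a function of the vector $(q_a)_{a\in A_{\mathrm{act}}}$. It *serves* a booking if, for every booking-compliant nomination, some common shift of all resulting potentials satisfies the bounds. This shift may be chosen with full information.

**Theorem 6.1** *Suppose that Assumptions 1 and 2 hold and that $b$ is feasible. Then the flow rule $\Delta_a=\gamma_a/(k+2)$ serves $\sqrt{2/(k+2)}\,b$. For every $k\ge1$ and $\lambda>\sqrt{2/(k+2)}$, there is such an instance on a path with $k$ compressors in which no flow rule serves $\lambda b$.*

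**Proof** With $\lambda^2=2/(k+2)$, Equations (8) and (9) give
$$\pi_w-\pi_{w'}\le\frac1{k+2}\Big(2\omega+\sum_{a\in P^\uparrow\cup P^\downarrow}\gamma_a\Big)\le\omega$$
for all $w,w'$. Hence, a feasible shift exists.

For the second claim, let $\varepsilon\in(0,1/2]$ and $\omega:=\big((1+\varepsilon)/(1-\varepsilon)\big)^2$. The network is built as follows.

- The zone $Z_0$ has an exit $z$ and entries $v_0,w_0$ with bookings $1$, $1$, and $3$. Its pipes are $(v_0,z)$ with $\Lambda=\varepsilon$ and $(v_0,w_0)$ with $\Lambda=1$.
- For $j=1,\dots,k$, the zone $Z_j$ has exits $v_j,w_j$, both with booking $\varepsilon^{j-1}$. Its pipe $(v_j,w_j)$ has $\Lambda=\varepsilon^{-2(j-1)}$.
- The compressors are $(w_{j-1},v_j)$ for $j=1,\dots,k$, with $\Delta^+=\omega$.

The potentials in $Z_0$ differ by at most $1+\varepsilon\le\omega$. For $j\ge1$, the flow in $(v_j,w_j)$ lies between $0$ and $\varepsilon^{j-1}(1+\varepsilon)/(1-\varepsilon)$, so its potential drop is at most $\omega$. We place $Z_0$ within the bounds and let every compressor with positive flow raise the potential to $\pi^+$. Behind a compressor without flow, all flows vanish. Thus, $b$ is feasible.

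Let $\sigma:=\lambda\sum_{j=1}^k\varepsilon^{j-1}\in[\lambda,2\lambda]$, and consider two nominations in $N(\lambda b)$.

- In the first, each $w_j$ with $j\ge1$ withdraws $\lambda\varepsilon^{j-1}$, while $v_0$ injects $\lambda$ and $w_0$ injects $\sigma-\lambda$. Then $S_{v_0w_k}\ge(k+1)\lambda^2$.
- In the second, each $v_j$ with $j\ge1$ withdraws $\lambda\varepsilon^{j-1}$, while $z$ withdraws $\lambda$ and $w_0$ injects $\sigma+\lambda$. The flow in $(v_0,w_0)$ is $-\lambda$, and the flow in $(v_j,w_j)$ is at most $2\lambda\varepsilon^j$ for $j\ge1$. Then $S_{v_0w_k}\le(4k\varepsilon^2-1)\lambda^2$.

Both nominations have the same compressor flows, so a flow rule gives them the same controls. By (8), their values of $\pi_{v_0}-\pi_{w_k}$ differ by at least $(k+2-4k\varepsilon^2)\lambda^2$. If the rule serves $\lambda b$, both values lie in $[-\omega,\omega]$. This is impossible for small $\varepsilon$, because $(k+2)\lambda^2>2$ and $\omega\to1$ as $\varepsilon\to0$. □

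### 6.2 Pressure rules

A *pressure rule* designates a root zone, whose level is a function of its local nomination. Every control $\Delta_a$ is a function of $q_a$ and of the potential at the end of $a$ that is nearer to the root. The rule *serves* a booking if the resulting potentials are feasible for all booking-compliant nominations. No centrally chosen shift is available here.

The *set-point rule* holds an arbitrary node $v_0$ at $\pi^\circ:=(\pi^-+\pi^+)/2$. Every active element brings the potential at its far end as close to $\pi^\circ$ as it can. This is a saturated form of the usual discharge pressure control (see, e.g., Himpe et al. 2020), and it requires no knowledge of the booking.

**Theorem 6.2** *Suppose that Assumptions 1 and 2 hold and that $b$ is feasible. Then the set-point rule serves $b/\sqrt2$. For every $\lambda>1/\sqrt2$, there is such an instance on a tree with two compressors in which no pressure rule serves $\lambda b$.*

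**Proof** Let $\ell\in N(b/\sqrt2)$, and let $w'$ be a node with $\pi_{w'}<\pi^\circ$. Among $v_0$ and the far ends of the elements between $v_0$ and $w'$, let $w$ be the last node with $\pi_w\ge\pi^\circ$. Every later element leaves its far end below $\pi^\circ$ and thus makes it as high as possible. On the path from $w$ to $w'$, we therefore have $\Delta_a\ge\gamma_a$ on $P^\uparrow$ and $\Delta_a=0$ on $P^\downarrow$. By (8) and (9),
$$\pi^\circ-\pi_{w'}\le\pi_w-\pi_{w'}\le\frac12\Big(\omega+\sum_{a\in P^\uparrow}\gamma_a\Big)-\sum_{a\in P^\uparrow}\gamma_a\le\frac\omega2 .$$
If $\pi_{w'}>\pi^\circ$, we take the last such node $w$ with $\pi_w\le\pi^\circ$ and apply the same argument to the path from $w'$ to $w$. Hence, all bounds hold.

For the second claim, choose $0<\varepsilon<2\lambda^2-1$ and the bounds $[0,1+\varepsilon]$. An entry $s$ with booking $1$ feeds compressors $(s,v_i)$ with $\Delta^+=1$ for $i=1,2$. The zone $Z_i$ has exits $v_i,w_i$ with bookings $2$ and $1$, and an entry $z_i$ with booking $1$. Its pipes are $(v_i,w_i)$ with $\Lambda=1$ and $(z_i,w_i)$ with $\Lambda=\varepsilon$.

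The flow $x_i$ in $(v_i,w_i)$ lies in $[-1,1]$, and $x_i>0$ implies that the compressor $(s,v_i)$ is on. We may thus set $\pi_s=0$ and $\pi_{v_i}=\max\{0,x_i\}^2$. Then $\pi_{w_i}\in[0,1]$ and $\pi_{z_i}\in[0,1+\varepsilon]$, so $b$ is feasible.

Given a pressure rule, choose $i$ such that $Z_i$ is not the root. Let $s$ inject $\lambda$, and let all loads behind the other compressor be zero. In one nomination, $w_i$ withdraws $\lambda$. In another, $z_i$ injects $\lambda$ and $v_i$ withdraws $2\lambda$. The two nominations agree outside $Z_i$ and on both compressor flows, so the rule produces the same $\pi_{v_i}$. Their values of $\pi_{w_i}$ then differ by $2\lambda^2>1+\varepsilon$, and one of them violates the bounds. □

## 7 Conclusion

In the stationary model without active elements on cycles, a central operator cannot serve any booking that independent zone operators cannot serve as well. The necessary coordination can take place once, when the booking is signed, and its outcome fits into bilateral tables with at most $k+1$ rows. The need for more than one row is caused entirely by the flow thresholds. Under Assumption 2, we also determined the exact worst-case fractions of a booking that flow rules and pressure rules can serve.

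Two directions remain open. Proposition 5.6 rules out a direct extension to compressors on cycles, and it would be interesting to know how much communication is needed there. Moreover, adjacent operators often share several interconnection points. The boundary flows are then no longer determined by the loads alone, and the polytope (2) is not available. We do not know which finite agreements can take the place of ours in that case.
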